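# Learning Monophonic Halfspaces without Seeing the Graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a monophonic halfspace of a graph $G$ can be learned when $G$ is hidden and only the distances between the examples are available. Previous algorithms read all of $G$. We show that distances suffice in the supervised, online and (given one example of each label) active settings. Our main result is that the optimal PAC sample complexities in terms of the clique number $\omega$, both realizable and agnostic, are attained in time polynomial in the sample and the bit length of the distances. This holds for arbitrary unknown edge lengths. The basic classifier replaces the nearest neighbor, which fails already on trees, by the partner in a minimum-cost perfect matching. For unit lengths and diameter $D$, we give an efficient online learner with at most $\omega+\log_2D+3$ mistakes. In the worst case this is within five mistakes of the best learner that knows the graph. In contrast, geodesic halfspaces cannot be learned from distances even in planar graphs.

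## 1 Introduction

We consider classifying the vertices of a graph $G=(V,E)$ when the classes are convex. A set is *monophonically convex* (m-convex) if it contains every induced path between two of its vertices. It is a *monophonic halfspace* (m-halfspace) if its complement is m-convex as well. Bressan, Esposito and Thiessen (2024) showed that m-halfspaces can be learned from a number of examples proportional to the clique number $\omega=\omega(G)$, in time polynomial in $n=|V|$.

A few examples thus carry enough information, yet the learner processes the entire graph. Bressan et al. (2024, Section 4) point to an obstacle: deciding whether two vertices can be separated requires telling a path from a cycle, and so takes time $\Omega(n)$. This obstacle concerns deciding separability, which a predictor need not do. We therefore ask:

> *Can a monophonic halfspace be learned from the distances between the examples alone?*

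The question arises whenever a network can be probed but not downloaded, for instance when hop counts or latencies between hosts are measurable and the routers are invisible. It also tests the analogy with Euclidean halfspaces, where the answer is yes because distances determine the sample up to a rigid motion.

In a graph, distances do not even determine which labelings of the sample are realizable, and the obvious rule fails. Take an edge $c_0c_1$, attach many negative leaves to $c_0$, and attach many positive leaves to $c_1$ by disjoint paths of length three. A positive leaf is at distance five from the negative leaves and six from the other positive ones. Once a sample of leaves contains a negative example, the nearest-neighbor rule misclassifies every unseen positive leaf.

### Our Contributions

The answer is nevertheless yes. Below, $D$ is the largest distance in $G$.

1. **Realizable PAC learning.** For arbitrary edge lengths, $O((\omega+\log(1/\delta))/\varepsilon)$ examples and their distances suffice, in polynomial time. With $k\omega$ in place of $\omega$, the same learner handles any $k$ disjoint m-convex classes. Both bounds are optimal.

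2. **Agnostic PAC learning.** For arbitrary edge lengths, we attain the optimal $O((\omega+\log(1/\delta))/\varepsilon^2)$ in polynomial time.

3. **Active learning.** For unit lengths, given one vertex of each label, any pool can be labeled with $4\omega+\lceil\log_2D\rceil+1$ label queries.

4. **Online learning.** For unit lengths we obtain $\omega+\lfloor\log_2D\rfloor+3$ mistakes, and agnostic regret $O(\sqrt{T(\omega+\log(TD))})$, in polynomial time. These improve the polynomial-time guarantees of Bressan et al. (2024) even when $G$ is known. For arbitrary lengths, hiding the graph has a price: the optimal mistake bound becomes $\Theta(\omega\log D)$.

5. **Limits.** The clique number cannot be replaced by the VC dimension, monophonic halfspaces cannot be replaced by geodesic ones, and the distances cannot be off by $1/2$.

**Organization.** Section 2 discusses earlier work and Section 3 defines the model. Sections 4–6 state the learning results. Section 7 collects the structural lemmas, and Section 8 gives the impossibility results. The proofs are in the appendix.

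## 2 Further Related Work

The closest work is by Bressan, Chepoi, Esposito and Thiessen (2025). Write $\mathrm{vc}$ for the VC dimension of the m-halfspaces of $G$, which is $O(\omega)$. They give empirical risk minimization in time $\mathrm{poly}(n)$ and a proper learner using $O((\omega+\log(1/\delta))/\varepsilon)$ examples. Online, they obtain $O(\mathrm{vc}\log n)$ mistakes in polynomial time, or $O(\mathrm{vc}+\log n)$ mistakes in time $2^{\mathrm{vc}}\mathrm{poly}(n)$. These algorithms take $G$ as input, as do the separation algorithms of Chepoi (2024) and Elaroussi, Nourine and Vilmin (2024). Our learners are improper, and their bounds involve $\omega$, which may greatly exceed $\mathrm{vc}$. Theorem 16 shows that this dependence is forced once $G$ is hidden.

Bounds in terms of the size of the cut or its border are classical for known graphs (Kleinberg, 2004; Dasarathy, Nowak and Zhu, 2015). A standard device is the depth-first order of a spanning tree (Herbster, Lever and Pontil, 2008), for which we construct a substitute from distances. Gentile, Herbster and Pasteris (2013) study graphs that are revealed gradually, whereas we never reveal the graph. Guarantees for classification in general metric spaces, such as those of Gottlieb, Kontorovich and Krauthgamer (2014), rely on a margin and a bounded doubling dimension. We assume neither. The weakness of nearest neighbors on graphs was noted by Herbster and Pontil (2006).

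Matchings have been used for two-sample testing (Rosenbaum, 2005) and as an empirical alternative to nearest neighbors (Huang and Jebara, 2007). We know of no guarantee like Theorem 3 for them. Our analysis uses the classical relation between matchings and $T$-joins (Edmonds and Johnson, 1973) and a splitting-off argument in the style of Goemans and Bertsimas (1993). The passage from leave-one-out to high-probability bounds is due to Aden-Ali, Cherapanamjeri, Shetty and Zhivotovskiy (2023). Building the agnostic learner's hypotheses from unlabeled data follows Hopkins, Kane, Lovett and Mahajan (2022).

## 3 Preliminaries

Let $G=(V,E)$ be finite, simple and connected, with $n\ge2$. Each edge $e$ has a positive integer length $\ell(e)$. Let $d$ be the resulting shortest-path distance, and let $D$ be its maximum. We speak of *unit lengths* if $\ell\equiv1$. Monophonic convexity does not depend on $\ell$.

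For $H\subseteq V$ let $\overline H=V\setminus H$. The *border* $\Gamma(H)$ consists of the vertices of $H$ with a neighbor in $\overline H$. Vertices of the target $H$ have label $1$ and the others have label $0$. A nonempty m-convex set induces a connected subgraph. We use one further known fact.

**Lemma 1** (Duchet, 1988; see also Bressan et al., 2024)**.** *If $C$ is m-convex and $K$ is a component of $G-C$, then the neighbors of $K$ in $C$ form a clique. A set $H$ is an m-halfspace if and only if $\Gamma(H)$ and $\Gamma(\overline H)$ are cliques.*

**Definition 2.** A *distance learner* is given neither $G$ nor $\ell$. Vertices are shown to it as arbitrary names from an ordered set, and it may query $d(x,y)$ for any two vertices it has been shown. A classifier that it outputs may query the distances from the test vertex to the training examples. The learner is *efficient* if training and prediction take time polynomial in the number of vertices shown and in $\log D$. A query or a comparison of names counts as one step.

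The size of $G$ therefore affects the running time only through the bit length of the distances.

## 4 Supervised Learning

Examples are drawn independently from an unknown distribution. To $(\varepsilon,\delta)$-learn is to output, with probability at least $1-\delta$, a classifier with error at most $\varepsilon$. In the agnostic setting, the error may exceed that of the best m-halfspace of $G$ by at most $\varepsilon$.

**Theorem 3** (Realizable PAC from distances)**.** *Let the edge lengths be arbitrary. Let $C_1,\dots,C_k$, with $k\ge2$, be pairwise disjoint m-convex sets, and let examples be drawn from their union and labeled by their class. An efficient distance learner, which knows neither $k$ nor $\omega$, $(\varepsilon,\delta)$-learns from*
$$O\Big(\frac{k\omega+\log(1/\delta)}{\varepsilon}\Big)$$
*examples.*

Halfspaces are the case $C_1=H$, $C_2=\overline H$. For $k\ge3$, deciding whether a known graph has a partition into $k$ nonempty m-convex sets is NP-hard (González, Grippo, Safe and dos Santos, 2020). Theorem 3 shows that this does not hinder prediction.

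**Theorem 4** (Agnostic PAC from distances)**.** *Let the edge lengths be arbitrary. Given $w\ge\omega$, an efficient distance learner agnostically $(\varepsilon,\delta)$-learns m-halfspaces from $O((w+\log(1/\delta))/\varepsilon^2)$ examples.*

These bounds are optimal in the worst case even for known graphs, by the standard lower bounds for shattered sets (Shalev-Shwartz and Ben-David, 2014, Theorem 6.8). For Theorem 4, every subset of a complete graph is an m-halfspace. For Theorem 3, take $k-1$ cliques of size $\omega$ that share one vertex $c$. Let $C_i$ be any subset of the $i$-th clique avoiding $c$, and let $C_k$ be the rest. This encodes any binary labeling of $(k-1)(\omega-1)$ vertices.

### 4.1 Matchings and Trees that Rarely Cross the Cut

Fix a labeling $h$ of some of the vertices. A pair of labeled vertices is *bichromatic* if their labels differ. A set $B\subseteq V$ is a *gate set* for $h$ if every path joining a bichromatic pair contains two distinct vertices of $B$. For an m-halfspace, $\Gamma(H)\cup\Gamma(\overline H)$ is a gate set of size at most $2\omega$.

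The next two lemmas show that cheap structures on the sample respect every labeling with a small gate set, although they are computed without labels.

**Lemma 5.** *Suppose $h$ has a gate set of size at most $b$. Take a list of labeled vertices of even length, with repetitions allowed. Every perfect matching of the list with minimum total distance has at most $b$ bichromatic pairs.*

This suggests the classifier behind Theorem 3: add the test vertex to the sample, compute a minimum-cost perfect matching, and copy the label of the test vertex's partner. The agnostic setting calls for a connected structure, which we obtain from a linear program.

**Lemma 6.** *From the distances within a nonempty set $U\subseteq V$, one can compute in polynomial time a distribution over trees with vertex set $U$ with the following property. For every labeling that is defined on $U$ and has a gate set of size at most $b$, the expected number of bichromatic tree edges is at most $2b$.*

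Convexity enters Theorems 3 and 4 only through the size of a gate set. The proofs therefore apply to any labeling with few border vertices. In particular, if $t$ edges are added to or removed from $G$ and it stays connected, the original m-halfspaces remain learnable with $\omega+t$ in place of $\omega$.

## 5 Active Learning

The learner is shown a pool $X\subseteq V$ and must find $H\cap X$ by querying labels. *Seeds* are two vertices $p\in X\cap H$ and $q\in X\setminus H$ given in advance.

**Theorem 7** (Active learning from distances)**.** *Assume unit lengths. Given seeds and $w\ge\omega$, an efficient distance learner finds $H\cap X$ with at most $4w+\lceil\log_2D\rceil+1$ label queries and $O(w|X|)$ distance queries.*

The learner bisects along the function $d(\cdot,p)-d(\cdot,q)$. This leaves two level sets undecided, and each is resolved by querying at most $2w$ centers.

With a known graph, Bressan et al. (2024) obtain seeds by querying a minimum *hull set*, that is, a smallest set whose convex hull is $V$. The second item below shows that a distance learner cannot do so.

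**Proposition 8.** *The following hold for deterministic learners and unit lengths.*

1. *For all $\omega\ge2$ and $D\ge1$, some graph with these parameters requires $\omega-2+\log_2D$ label queries, even if the graph and seeds are given.*
2. *Without seeds, a distance learner may need $|X|-1$ label queries, even if $\omega=2$, $D=3$ and $G$ has a hull set of size two.*

## 6 Online Learning

In round $t$ the learner is shown a vertex $v_t$, predicts its label, and then receives the true label. In the realizable setting the labels come from a fixed m-halfspace.

**Theorem 9** (Online learning from distances)**.** *Assume unit lengths. An efficient deterministic distance learner, which knows neither $\omega$ nor $D$, makes at most*
$$\omega+\lfloor\log_2D\rfloor+3$$
*mistakes. Over the whole game, it queries distances from the current vertex to at most $\omega+3$ stored vertices.*

If $G$ is known, all distance queries can thus be answered with $\omega+3$ breadth-first searches in total. In comparison, Bressan et al. (2024) obtain $O(\omega\log n)$ mistakes in polynomial time, and an additive bound in time $2^\omega\mathrm{poly}(n)$.

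For arbitrary labels, let $M^*$ be the number of mistakes of the best m-halfspace. Their polynomial-time bound is $O(\omega(M^*+\log n))$. We remove the factor multiplying $M^*$.

**Theorem 10.** *Assume unit lengths. Given $T$ and $D$, an efficient randomized distance learner makes at most $M^*+O\big(\sqrt{T(\omega+\log(TD))}\big)$ mistakes in expectation on every fixed sequence of $T$ labeled vertices.*

**Lower bounds.** Theorem 9 is tight up to an additive constant.

**Proposition 11.** *For all $\omega\ge2$ and $D\ge1$, some graph with unit lengths and these parameters forces $\omega+\lfloor\log_2D\rfloor-2$ mistakes from every deterministic learner, even one that knows the graph.*

Edge lengths were harmless in Section 4. Online, they turn the sum into a product.

**Theorem 12.** *Let $\omega\ge2$ and $D\ge8$. Over graphs with arbitrary edge lengths, clique number at most $\omega$ and distances at most $D$, the optimal mistake bound of a deterministic distance learner is $\Theta(\omega\log D)$.*

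A learner that knows $G$ can ignore the lengths and apply Theorem 9, so this loss is due to hiding the graph. The learner in Theorem 12 is not efficient. We leave open whether an efficient one can make $\mathrm{poly}(\omega,\log D)$ mistakes.

## 7 Structural Lemmas regarding Distances across Convex Cuts

The first lemma supplies the gate set for Theorem 3.

**Lemma 13.** *The labeling given by $k\ge2$ pairwise disjoint m-convex sets has a gate set of size at most $2(k-1)\omega$.*

For the rest of this section, assume unit lengths and let $H\notin\{\emptyset,V\}$ be an m-halfspace. For a vertex $x$, let $g(x)$ be a closest vertex of the border on the side of $x$. The map $g$ takes at most $\omega$ values on each side. Put
$$r(x)=d(x,g(x)),\qquad \Delta(x,y)=d(x,y)-r(x)-r(y)-1 .$$

**Lemma 14.** *If $x$ and $y$ are on opposite sides, then $\Delta(x,y)\in\{0,1\}$. If they are on the same side, then $\Delta(x,y)\le0$. If $g(x)=g(y)$, then $\Delta(x,y)\le-1$.*

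So nearest neighbors would work if we could subtract the unknown offsets $r$. The next lemma shows that the offsets are needed only on one level set, where they are known up to a common constant. For $p\in H$ and $q\notin H$, define
$$f(x)=d(x,p)-d(x,q),\qquad s(x,y)=d(x,y)-d(x,p)-d(y,p). \tag{1}$$
A distance learner can evaluate both functions.

**Lemma 15.** *Let $\theta=r(p)-r(q)$. Then $f\le\theta$ on $H$ and $f\ge\theta$ on $\overline H$. If $f(x)=f(y)=\theta$, then $s(x,y)=\Delta(x,y)-2r(p)-1$.*

## 8 The Limits of Learning from Distances

**Theorem 16.** *Fix sufficiently small constants $\varepsilon,\delta>0$. For every $N\ge2$, a distance learner needs $\Omega(N)$ examples to $(\varepsilon,\delta)$-learn each of the following, already with unit lengths and realizable labels:*

1. *m-halfspaces of graphs with $\omega\le N+1$ and $\mathrm{vc}\le8$;*
2. *geodesic halfspaces of planar graphs, that is, bipartitions whose sides are closed under shortest paths;*
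3. *m-halfspaces of trees, if the reported distances may be off by $1/2$.*

The first item shows that $\omega$, which can be replaced by $\mathrm{vc}$ when the graph is known, is the right parameter when it is hidden. The second shows that bounded VC dimension does not explain our results, since geodesic halfspaces of planar graphs have VC dimension $O(1)$ (Duchet and Meyniel, 1983; Thiessen and Gärtner, 2021). In each case we realize all $2^N$ labelings of $N$ vertices with a single table of reported distances.

## Appendix A. Proofs of Auxiliary Lemmas

**Proof of Lemma 13.** Discard empty classes. If at most one class remains, take $B=\emptyset$. Otherwise, call a component of $G-C_i$ *occupied* if it contains another class. Classes are connected, so each other class lies within one component. Let $c_i$ be the number of occupied components, and let $B_i\subseteq C_i$ be the set of their neighbors. Lemma 1 gives $|B_i|\le c_i\omega$.

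Contract each class to a vertex, and take a minimal tree containing these $k$ vertices. The vertex $C_i$ has degree at least $c_i$ in this tree. If the tree has $t$ other vertices, each of them has degree at least two. Hence
$$\sum_ic_i\le2(k+t-1)-2t=2(k-1).$$

Now consider a path from $C_i$ to $C_j$ with $i\ne j$. Let $a$ be its last vertex in $C_i$, and let $a'$ be the first vertex of $C_j$ after $a$. The part after $a$ avoids $C_i$ and reaches $C_j$, so $a\in B_i$. The part from $a$ to the predecessor of $a'$ avoids $C_j$ and starts in $C_i$, so $a'\in B_j$. Thus $\bigcup_iB_i$ is a gate set. ∎

**Proof of Lemma 14.** Let $x\in H$ and $y\notin H$. A shortest path from $x$ to $y$ contains a step from $\Gamma(H)$ to $\Gamma(\overline H)$, so $d(x,y)\ge r(x)+1+r(y)$. Moreover $g(x)$ has a neighbor in the clique $\Gamma(\overline H)$, so $d(g(x),g(y))\le2$ and $d(x,y)\le r(x)+2+r(y)$.

If $x$ and $y$ are on the same side, then $g(x)$ and $g(y)$ are equal or adjacent. The remaining claims follow from the triangle inequality. ∎

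**Proof of Lemma 15.** We have $f(x)-\theta=\Delta(x,p)-\Delta(x,q)$. By Lemma 14, $\Delta(x,p)\le0\le\Delta(x,q)$ for $x\in H$, and the reverse inequalities hold for $x\notin H$. This gives the first claim.

It also shows that $f(x)=\theta$ forces $\Delta(x,p)=0$, that is, $d(x,p)=r(x)+r(p)+1$. Substituting this for $x$ and $y$ in (1) gives the second claim. ∎

**Proof of Lemma 5.** Choose a shortest path for each matched pair, and let $F$ be the union of these paths as a multigraph. The total length of $F$ is the cost of the matching. The set $O$ of odd-degree vertices of $F$ consists of the vertices that occur an odd number of times in the list.

Suppose $F$ contains a cycle, where two copies of one edge count as a cycle. Deleting it leaves a strictly shorter multigraph $F'$ whose set of odd-degree vertices is still $O$. Any multigraph contains edge-disjoint paths that pair up its odd-degree vertices. Use this pairing on one occurrence of each vertex of $O$, and match the remaining entries to equal entries at cost zero. The resulting perfect matching costs at most the length of $F'$, contradicting minimality. Hence the chosen paths are edge-disjoint and $F$ is a forest.

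Let $B$ be the gate set. The path of each bichromatic pair has a subpath joining two distinct gates. Record this subpath as an edge of a multigraph on $B$. A cycle in that multigraph would give a nonempty subgraph of $F$ with all degrees even, which is impossible. So the multigraph is a forest and has at most $b$ edges. ∎

For Lemma 6 we need two classical results.

* **Splitting off** (Lovász, 1976). Let $a$ be a vertex of a multigraph with all degrees even. The edges at $a$ can be paired, and each pair $ua,av$ replaced by $uv$ (discarding loops), without changing the edge-connectivity between any two other vertices.
* **Tree packing** (Tutte and Nash-Williams; see Schrijver, 2003, Chapter 51). If a nonnegative rational edge vector gives every cut weight at least $2$, then it dominates a convex combination of spanning trees. Such a combination can be found in polynomial time.

**Proof of Lemma 6.** Assume $|U|\ge2$. With one variable for each pair in $U$, consider the linear program
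$$\min\sum_{\{u,v\}}d(u,v)\,x_{uv}\quad\text{subject to}\quad x\ge0,\quad\sum_{u\in A,\ v\in U\setminus A}x_{uv}\ge2\quad(\emptyset\ne A\subsetneq U).$$
The ellipsoid method, with minimum cuts as a separation oracle, finds a rational optimum $x$ in polynomial time. Output a convex combination of trees dominated by $x$. It suffices to show that the total weight $\mu$ that $x$ puts on bichromatic pairs is at most $2b$. Suppose that $\mu>2b$, and let $B$ be the gate set.

*Rerouting through the gates.* Work in the complete graph on $U\cup B$. For each bichromatic pair $uv$, choose distinct gates $a,a'$ that appear in this order on a shortest path from $u$ to $v$. Remove the weight $x_{uv}$ from $uv$ and add it to each of $ua$, $aa'$ and $a'v$, omitting loops. The cost is unchanged, and every cut that separates two vertices of $U$ still has weight at least $2$. Let $x'$ be the part of the new vector contributed by the middle pairs $aa'$. It is supported inside $B$ and has total weight $\mu$.

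*Finding slack.* Choose an inclusion-minimal nonempty $B'\subseteq B$ inside which $x'$ has weight greater than $2(|B'|-1)$. Such a set exists because $B$ qualifies. By minimality, for every partition of $B'$ into nonempty parts $B_1,B_2$, the $x'$-weight between the parts is greater than
$$2(|B'|-1)-2(|B_1|-1)-2(|B_2|-1)=2 .$$
Decrease one positive entry of $x'$ inside $B'$ by a sufficiently small rational amount. Every affected cut splits $B'$, so it keeps weight at least $2$. The cost strictly decreases.

*Removing the gates.* Multiply all weights by an integer $K$ that makes them even integers, and read them as edge multiplicities. Any two vertices of $U$ are now $2K$-edge-connected. Split off the vertices of $B\setminus U$ one at a time. Degrees stay even, and by the triangle inequality the cost does not increase. Dividing by $K$ gives a feasible solution cheaper than $x$, a contradiction. ∎

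## Appendix B. Supervised Learning

Let $h$ be a labeling with a gate set of size at most $b$. Let $z_1,\dots,z_{4N}$ be independent draws from a distribution $P$ on the labeled vertices. For $N<j\le2N$, define $\phi_j:V\to\{z_1,\dots,z_{2j-1}\}$ as follows.

* If $z$ occurs among $z_1,\dots,z_{2j-1}$, let $\phi_j(z)=z$.
* Otherwise, sort $z_1,\dots,z_{2j-1},z$ by name and run a fixed deterministic algorithm for minimum-cost perfect matching. Let $\phi_j(z)$ be the partner of $z$.

These maps use no labels and are computable in polynomial time. Let $R_j=\Pr_{z\sim P}[h(\phi_j(z))\ne h(z)]$. The next proof adapts the martingale argument of Aden-Ali et al. (2023).

**Lemma 17.** *With probability at least $1-\delta$, we have $\sum_{j=N+1}^{2N}R_j\le2b+4\ln(1/\delta)$.*

**Proof.** Let $Y_j$ be the indicator of $h(\phi_j(z_{2j}))\ne h(z_{2j})$. Put $Y=\sum_jY_j$ and $R=\sum_jR_j$.

Condition on the multiset $Z_j=\{z_1,\dots,z_{2j}\}$ and on $z_{2j+1},\dots,z_{4N}$. This determines $Y_i$ for all $i>j$, as well as the matching computed on $Z_j$. The vertex $z_{2j}$ is a uniformly random entry of $Z_j$. For $Y_j=1$, it must occur only once and belong to a bichromatic pair. By Lemma 5, at most $2b$ of the $2j$ entries do so. The conditional expectation of $2^{Y_j}$ is therefore at most $1+b/N$. Applying this for $j=N+1,\dots,2N$ in turn gives $\mathbb E[2^Y]\le e^b$.

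Next condition on $z_1,\dots,z_{2j-1}$. This determines $R_j$, and $Y_i$ and $R_i$ for all $i<j$. The conditional expectation of $2^{-Y_j}$ is $1-R_j/2\le e^{-R_j/2}$. Applying this for $j=2N,\dots,N+1$ in turn gives $\mathbb E[2^{-Y}e^{R/2}]\le1$.

By Cauchy–Schwarz, $\mathbb E[e^{R/4}]\le e^{b/2}$. Markov's inequality completes the proof. ∎

**Proof of Theorem 3.** Given $4N$ examples, label $z$ by a plurality vote among the $N$ known labels $h(\phi_j(z))$. The vote is wrong only if at least half of these labels are wrong. By Lemma 17, with probability at least $1-\delta$ its error is at most
$$\frac2N\sum_jR_j\le\frac{4b+8\ln(1/\delta)}N .$$
By Lemma 13 we may take $b=2(k-1)\omega$. ∎

**Proof of Theorem 4.** Let $h$ be the indicator of an m-halfspace of minimum error. It has a gate set of size at most $b=2w$. Put
$$N=\lceil32(w+\ln(3/\delta))/\varepsilon\rceil,\qquad L=\lceil\log_2(3/\delta)\rceil .$$
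The learner proceeds as follows.

1. Draw $z_1,\dots,z_{4N}$ and discard their labels. Let $U$ be the set of these vertices.
2. Draw $L$ independent pairs $(j,\tau)$, where $j$ is uniform in $\{N+1,\dots,2N\}$ and $\tau$ is a random tree on $U$ from Lemma 6.
3. For each pair, order $U$ by a depth-first preorder of $\tau$. Let $\mathcal F_{j,\tau}$ consist of the classifiers $\psi\circ\phi_j$, where $\psi:U\to\{0,1\}$ changes value at most $32w$ times along this order.
4. Draw a fresh labeled sample and return an empirical risk minimizer over the union of the $L$ classes.

Step 4 is a dynamic program along each order. Its state is the position, the current value of $\psi$, and the number of changes used. So the learner is efficient.

By Lemma 17, with probability at least $1-\delta/3$ the average of the $R_j$ is at most $\varepsilon/8$. Assume this holds. By Markov's inequality, a random $j$ has $R_j\le\varepsilon/2$ with probability at least $3/4$. Likewise, by Lemma 6, a random $\tau$ has at most $16w$ bichromatic edges with probability at least $3/4$. So with probability at least $1-2^{-L}\ge1-\delta/3$, some drawn pair has both properties.

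A depth-first traversal uses each tree edge twice. For this pair, $h$ therefore changes value at most $32w$ times along the preorder. Hence $h\circ\phi_j\in\mathcal F_{j,\tau}$, and the error of this classifier exceeds that of $h$ by at most $R_j\le\varepsilon/2$.

Each class has VC dimension at most $32w+1$, since $32w+2$ vertices ordered by their images under $\phi_j$ cannot receive alternating labels. By uniform convergence (Shalev-Shwartz and Ben-David, 2014, Theorem 6.8), $O((w+\log(L/\delta))/\varepsilon^2)$ fresh examples estimate all errors in all $L$ classes within $\varepsilon/4$, with probability at least $1-\delta/3$. The output then has excess error at most $\varepsilon$. The total number of examples is $O((w+\log(1/\delta))/\varepsilon^2)$. ∎

## Appendix C. Active Learning

**Proof of Theorem 7.** Define $f$ and $s$ by (1). Partition $X$ into *levels* by the value of $f$. There are at most $2D+1$ levels, with $p$ in the lowest and $q$ in the highest. Choose one representative per level, using $p$ and $q$ for the extreme ones.

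With $\lceil\log_2(2D)\rceil$ label queries, bisection finds consecutive levels, with values $\alpha<\beta$, whose representatives have labels $1$ and $0$ respectively. Lemma 15 gives $\alpha\le\theta\le\beta$. So all lower levels lie in $H$ and all higher levels lie in $\overline H$.

Treat each of the two remaining levels $\Lambda$ by farthest-first traversal (Gonzalez, 1985). Choose $\min\{2w,|\Lambda|\}$ centers one at a time. The first is arbitrary. Each later center is a non-center $z\in\Lambda$ that maximizes the minimum of $s(z,x)$ over the current centers $x$. Query the centers, and give every other $z\in\Lambda$ the label of a center $x$ minimizing $s(z,x)$. This respects both query bounds.

If the value of $\Lambda$ is not $\theta$, then $\Lambda$ is monochromatic and the output is correct. Otherwise $s$ and $\Delta$ differ by a constant on $\Lambda$, by Lemma 15. Suppose some non-center $z$ has $\Delta(z,x)\ge0$ for all $2w$ centers $x$. By the greedy choice, every center also has $\Delta\ge0$ with all earlier centers. By Lemma 14, these $2w+1$ vertices have distinct images under $g$, which is impossible. Hence every non-center $z$ has $\Delta(z,x)\le-1$ for its chosen center $x$, and Lemma 14 puts them on the same side. ∎

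**Proof of Proposition 8.** For item 1, take a path $c_0,\dots,c_D$ and extend each edge $c_{i-1}c_i$ to a clique $Q_i$ with $\omega-2$ new vertices. This *clique chain* has clique number $\omega$ and diameter $D$. For $1\le i\le D$ and $A\subseteq Q_i\setminus\{c_{i-1},c_i\}$, let
$$H_{i,A}=Q_1\cup\dots\cup Q_{i-1}\cup\{c_{i-1}\}\cup A .$$
Both borders lie in $Q_i$, so this is an m-halfspace. All these $D2^{\omega-2}$ halfspaces agree with the seeds $c_0,c_D$. With $X=V$, a decision tree that identifies them has depth at least $\omega-2+\log_2D$.

For item 2, let $X=\{x_1,\dots,x_N\}$ with $N\ge3$. Form $G_i$ from the independent set $X$ by adding a vertex $c$ adjacent to all of $X$ and a vertex $c'$ adjacent to $X\setminus\{x_i\}$. This graph is bipartite and has diameter three. The induced paths $x_i,c,x_j,c'$ show that $\{x_i,c'\}$ is a hull set. The set $\{x_i\}$ is an m-halfspace, and distinct vertices of $X$ are at distance two regardless of $i$. Finding $i$ takes $N-1$ label queries in the worst case. ∎

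## Appendix D. Online Learning

**Proof of Theorem 9.** The learner works in three phases.

*Finding seeds.* Predict arbitrarily in the first round, and then repeat the first true label until a mistake occurs. This costs at most two mistakes. If the phase ends, it provides $p\in H$ and $q\notin H$. Define $f$ and $s$ by (1).

*Finding the level.* Maintain $x_0\in H$ and $y_0\notin H$, initially $p$ and $q$. By Lemma 15, $f(x_0)\le\theta\le f(y_0)$. While $f(x_0)<f(y_0)$, predict $1$ on $z$ exactly when $f(z)\le(f(x_0)+f(y_0))/2$. After a mistake, let $z$ replace whichever of $x_0,y_0$ has its label.

The gap $f(y_0)-f(x_0)$ is a nonnegative integer. It starts at no more than $2D$ and is at least halved by each mistake. So this phase has at most $\lfloor\log_2D\rfloor+2$ mistakes. If it ends, then $f(x_0)=f(y_0)=\theta$.

*Learning the level.* Let $S=\{x_0\}$. Predict $1$ if $f(z)<\theta$ and $0$ if $f(z)>\theta$, which is always correct. If $f(z)=\theta$, predict $1$ exactly when
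$$\min_{x\in S}s(z,x)<s(z,y_0),$$
and add $z$ to $S$ after a mistake. By Lemma 15, we may replace $s$ by $\Delta$ in this test.

Assume inductively that $S\subseteq H$. If $z\notin H$, then $\Delta(z,x)\ge0\ge\Delta(z,y_0)$ for all $x\in S$, so the prediction is correct. If $z\in H$ and $g(z)=g(x)$ for some $x\in S$, then $\Delta(z,x)<0\le\Delta(z,y_0)$, so the prediction is again correct. Every mistake thus adds a vertex of $H$ with a new image under $g$. Hence $|S|\le\omega$, and this phase has at most $\omega-1$ mistakes.

Adding the three counts gives the bound. Distances are queried only to $p$, $q$, the final $y_0$ and the members of $S$. ∎

**Proof of Theorem 10.** Let $p=v_1$. Create an expert for each pair $(u,\vartheta)$ with $u\in\{2,\dots,T+1\}$ and $\vartheta\in\{-D,\dots,D\}$. Each expert assigns rounds to *cells* without looking at labels.

The rounds before $u$ form one cell. From round $u$ on, the expert defines $f$ and $s$ by (1) with $q=v_u$, and sets $\rho=\lfloor(d(p,q)+\vartheta-1)/2\rfloor$. It has one cell for $f(v_t)<\vartheta$ and one for $f(v_t)>\vartheta$. If $f(v_t)=\vartheta$, the round joins the cell of the earliest *leader* $x$ with $s(v_t,x)\le-2\rho-2$. If there is no such leader, $v_t$ becomes the leader of a new cell.

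In each cell, the expert runs exponential weights over the two constant labels and outputs a probability. With a time-varying rate, its regret in a cell of $T_c$ rounds is $O(\sqrt{T_c})$. The learner combines all experts by exponential weights, adding $O(\sqrt{T\log(T(2D+1))})$ regret (Cesa-Bianchi and Lugosi, 2006, Theorems 2.2 and 2.3).

Fix an m-halfspace, and name its sides so that $p\in H$. If every $v_t$ lies in $H$, an expert with $u=T+1$ has regret $O(\sqrt T)$ against it. Otherwise let $u$ be the first round with $v_u\notin H$, and let $\vartheta=\theta$. Then
$$d(p,q)+\theta-1=2r(p)+\Delta(p,q),$$
so $\rho=r(p)$ by Lemma 14. By Lemma 15, the test for joining a leader is exactly $\Delta(v_t,x)\le-1$. By Lemmas 14 and 15, every cell lies on one side of $H$, and the leaders have distinct images under $g$. There are thus at most $2\omega+3$ cells. By Cauchy–Schwarz, this expert has regret $O(\sum_c\sqrt{T_c})=O(\sqrt{\omega T})$ against the halfspace.

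It remains to avoid enumerating $\vartheta$. In round $t$, for fixed $u\le t$, the values $f(v_u),\dots,f(v_t)$ split $\{-D,\dots,D\}$ into at most $2T+1$ blocks: these values, and the intervals left between and beyond them. Experts in one block have behaved identically so far. For $u>t$ there is a single block. It suffices to simulate one expert per block, weighted by the size of the block, which takes time polynomial in $T$ and $\log D$. ∎

**Proof of Proposition 11.** Use the halfspaces $H_{i,A}$ of the clique chain. Bisection on $c_1,\dots,c_{D-1}$ forces $\lfloor\log_2D\rfloor$ mistakes and leaves some index $i$ consistent. The $\omega-2$ new vertices of $Q_i$ can still receive any labels, so each forces one more mistake. ∎

**Proof of Theorem 12.** *Upper bound.* First let $H\notin\{\emptyset,V\}$. For this proof, redefine $r(x)$ as the minimum of $d(x,a)+\ell(aa')/2$ over cut edges $aa'$ with $a$ on the side of $x$. Let $g(x)$ be a minimizing $a$. Then

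* $d(x,y)\ge r(x)+r(y)$ if $x$ and $y$ are on opposite sides, because a shortest path crosses the cut;
* $d(x,y)<r(x)+r(y)$ if $g(x)=g(y)$, by the triangle inequality.

In particular $2r(x)\in\{1,\dots,2D\}$.

An *expert* is a list of correctly labeled vertices $x$ with guessed offsets $\rho_x$. On $z$ it predicts the label of a listed vertex minimizing $d(z,x)-\rho_x$, or $0$ if the list is empty. Call it *exact* if $\rho_x=r(x)$ for all listed $x$. For an exact expert, a listed vertex with the wrong label scores at least $r(z)$, while one with $g(x)=g(z)$ scores less than $r(z)$. So an exact expert errs only when $g(z)$ is new to its list.

We use weighted majority with splitting experts, as in Auer and Long (1999). Start with the empty list at weight one, and predict by weighted majority. When the learner errs on $z$, replace each erring expert by $2D$ copies, one for each possible offset of the newly listed vertex $z$. Each copy gets a $1/(4D)$ fraction of its parent's weight.

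Every mistake multiplies the total weight by at most $3/4$. An exact expert is always present. It lists at most $2\omega$ vertices, so its weight is at least $(4D)^{-2\omega}$. The number of mistakes is therefore at most $2\omega\log_{4/3}(4D)$. If $H\in\{\emptyset,V\}$, the same learner errs at most once.

*Lower bound.* Let $L=\lfloor D/2\rfloor$. Attach $\omega$ paths $u_{i,1},\dots,u_{i,L}$ to a root, all with unit edges. For thresholds $t_i\in\{2,\dots,L-1\}$, let $H$ consist of the root and all $u_{i,j}$ with $j\le t_i$. Add edges of length $D$ that turn each of $\{u_{i,t_i}\}_i$ and $\{u_{i,t_i+1}\}_i$ into a clique. By Lemma 1, $H$ is an m-halfspace.

No original edge lies in a triangle, so the clique number is $\omega$. All distances in the original tree are at most $D$, so the new edges change none of them. Distances thus reveal nothing about the thresholds. Bisection on each path in turn forces $\omega\lfloor\log_2(L-2)\rfloor=\Omega(\omega\log D)$ mistakes. ∎

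## Appendix E. Proof of Theorem 16

Let $X=\{x_1,\dots,x_N\}$. For each $y\in\{0,1\}^N$ we construct an instance whose target labels $X$ by $y$, and whose reported distances on $X$ do not depend on $y$. On distributions supported on $X$, a distance learner is then an ordinary learner for the class of all subsets of $X$. It therefore needs $\Omega(N)$ examples.

**Item 1.** Make $X$ a clique, and let $X_0,X_1$ be its label classes. For each nonempty $X_\lambda$, add three vertices of label $\lambda$ whose neighborhood is exactly $X_\lambda$. Both borders lie in $X$, so the labeling is an m-halfspace. Distinct vertices of $X$ are at distance one, and $\omega\le N+1$.

Suppose some m-halfspace splits $X_\lambda$. Then all three vertices added for $X_\lambda$ are border vertices. Two of them are on the same side and are nonadjacent, contradicting Lemma 1. A shattered set therefore contains at most one vertex of each $X_\lambda$ and at most six other vertices, so $\mathrm{vc}\le8$.

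**Item 2.** Place points $t_1,\dots,t_N$ in order on a circle. Let $\gamma_i$ be the open arc from $t_i$ to $t_{i+1}$, and put $\sigma_i=y_{i+1}-y_i$, with indices modulo $N$. For each $i<j$, draw $2+\sigma_i\sigma_j\in\{1,2,3\}$ straight chords from $\gamma_i$ to $\gamma_j$. Choose them with distinct endpoints and with no three concurrent.

Let $Q$ be the planar graph whose vertices are the regions of the disc, two being adjacent if they share a segment. The distance between two regions is the number of chords separating them. Indeed, every path must cross all these chords, and a generic straight segment crosses each of them once and crosses no others. Identify $t_i$ with the region containing it. These $N$ regions are distinct.

For $u<v$ let $I=\{u,\dots,v-1\}$. A chord from $\gamma_i$ to $\gamma_j$ separates $t_u$ from $t_v$ exactly when one of $i,j$ lies in $I$ and the other does not. Since $\sum_{i\in I}\sigma_i=y_v-y_u$ and $\sum_i\sigma_i=0$,
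$$d_Q(t_u,t_v)=\sum_{i\in I,\ j\notin I}(2+\sigma_i\sigma_j)=2|I|(N-|I|)-(y_v-y_u)^2 .$$

Form $G$ from two copies $Q^0,Q^1$ of $Q$ by joining the two copies of each $t_i$ with an edge. Drawing the copies on the two hemispheres of a sphere shows that $G$ is planar. Projecting a path of $G$ onto $Q$ shortens it by the number of joining edges that it uses. Hence no shortest path between two vertices of one copy leaves that copy, and $V(Q^1)$ is a geodesic halfspace.

Let $x_i$ be the copy of $t_i$ in $Q^{y_i}$. The projection, together with the joining edge at $t_u$, gives
$$d_G(x_u,x_v)=d_Q(t_u,t_v)+|y_v-y_u|=2(v-u)(N-v+u),$$
which does not depend on $y$.

**Item 3.** Take an edge $c_0c_1$ and attach $x_i$ as a leaf to $c_{y_i}$. The vertex $c_1$ and its leaves form an m-halfspace. Distinct vertices of $X$ are at distance two or three, so the oracle may report $5/2$ for every such pair. ∎
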